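\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\flow}{f^{\mathrm{low}}}

\begin{document}

\title{Proximal Point Methods for Nonsmooth and Nonconvex Optimization on
Hadamard Manifolds:\\ Convergence without a Cluster Point}
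\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of $f=g_1+g_2-h$ on a Hadamard manifold, where
$g_1$ is lower semicontinuous, $g_2$ is smooth and $h$ is convex. Amaral,
Bortoloti, Lopes and Silva proved that their proximal point method converges if
it has a cluster point, $f$ has the Kurdyka--\L ojasiewicz (KL) property, and
$g_2$ and $h$ have Lipschitz gradients. We give an adaptive method, with the
same subproblem, whose whole sequence converges in the visual compactification
of any Hadamard manifold when the data are definable in an o-minimal structure.
No cluster point, lower curvature bound, global Lipschitz constant or
differentiability of $h$ is required. When there is a cluster point, the KL
property and mere differentiability of $h$ suffice. We also settle when the
original method converges for all definable data on an irreducible symmetric
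space of noncompact type: this happens exactly on real hyperbolic spaces. On
every other such space, and on positive definite matrices of order at least
three, it can spiral around a circle at infinity.
\end{abstract}

\noindent\textbf{MSC 2020:} 90C30; 90C26; 53C35; 03C64

\section{Introduction}

This paper concerns the asymptotic behavior of proximal point methods for
\begin{equation}\label{prob}
\min_{x\in\M}\{f(x):=g_1(x)+g_2(x)-h(x)\},
\end{equation}
where $\M$ is a Hadamard manifold, $g_1$ is proper and lower semicontinuous,
$g_2$ is differentiable and $h$ is convex. Amaral, Bortoloti, Lopes and Silva
\cite{ABLS}, extending \cite{AnNam,SO}, introduced two methods for
\eqref{prob}, called R-PPM and Adap-RPPM. Their main convergence result
\cite[Theorem~5.2]{ABLS} is about R-PPM with a constant parameter. If
$\grad g_2$ and $\grad h$ are Lipschitz, $f$ has the Kurdyka--\L ojasiewicz (KL)
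property, and the iterates have a cluster point, then they converge to a
critical point. A cluster point need not exist, even when $f$ is bounded from
below. Our main purpose is to remove this hypothesis.

In Euclidean spaces, the standard KL analysis is that of \cite{ABS}. It was
extended to locally Lipschitz gradients in \cite{JKM}, and to nonsmooth $h$,
through an auxiliary primal--dual function, in \cite{BB,LPT}. On manifolds,
related methods are studied in \cite{BJJP,Feng,ZU}. The convergence theorems for
the iterates in these works rely on boundedness or on a cluster point.

A sequence without cluster points may still converge in the visual
compactification $\Mb$, which adds one point to $\M$ for each direction of
escape. Caprace and Lytchak \cite{CL} and Hirai and Sakabe \cite{HS} proved such
convergence for gradient flows, and \cite{HS} also for gradient descent. They
treat convex functions whose slope is bounded away from zero, and such functions
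are unbounded from below. For nonconvex gradient flows in $\R^n$, the question
is the gradient conjecture at infinity; see Grandjean \cite{Gr07} for
semialgebraic functions and Do, Jentzen and Kuckuck \cite{DJK} for definable
potentials. Grandjean \cite{Gr12} also constructed a metric on the plane for
which it fails. We know of no earlier theorem on convergence in $\Mb$ for
nonconvex problems on general Hadamard manifolds.

We prove three results. First, we introduce a \emph{tethered} version of
Adap-RPPM. It keeps the subproblem and the $\mathcal O(\varepsilon^{-2})$ bound
on the number of long steps. On every Hadamard manifold, its whole sequence
converges in $\Mb$ for definable data, with $h$ possibly nonsmooth and
$\grad g_2$ only locally Lipschitz. It also converges under the hypotheses of
\cite[Theorem~5.2]{ABLS}, with the Lipschitz condition on $\grad h$ deleted
(Theorem~\ref{main}). Second, on real hyperbolic spaces no tether is needed:
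R-PPM and Adap-RPPM themselves converge in $\Mb$ (Theorem~\ref{hyp}). Third, on
every other irreducible symmetric space of noncompact type they can fail to
converge (Theorem~\ref{spiral}). Some change of the method is therefore
unavoidable in the first result.

The tether is a form of dry friction, whose use in optimization is studied in
\cite{AA,NEYL}. Its update resembles Moreau's catching-up scheme \cite{Mor}.
Here the friction acts on an auxiliary point, is measured in the
compactification, and is proportional to the current residual. The
counterexample was suggested by the behavior of horizontal gradients in
sub-Riemannian geometry \cite{DKO}.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:method}
presents the tethered method, and Section~\ref{sec:kl} proves its convergence.
Section~\ref{sec:sym} treats the original methods on symmetric spaces.
Section~\ref{sec:app} specializes to positive definite matrices, and
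Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\M$ be an $n$-dimensional Hadamard manifold with distance $d$, norm
$\|\cdot\|$ and a fixed base point $o$. We write $\Gamma_{y,x}$ for parallel
transport along the geodesic segment $[x,y]$. A vector field $V$ is
$L$-Lipschitz if $\|V(y)-\Gamma_{y,x}V(x)\|\le Ld(x,y)$. The letter $C$ denotes
positive constants that do not depend on the iteration index.

The maps $\exp_x^{-1}$ are $1$-Lipschitz, and
\begin{equation}\label{tri}
d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle .
\end{equation}
The function $\rho_z=\frac12d^2(\cdot,z)$ is smooth jointly in its two
arguments, with $\grad\rho_z(x)=-\exp_x^{-1}z$ and $\Hess\rho_z(z)=I$. Hence
\begin{equation}\label{hess}
\|\exp_y^{-1}z-\Gamma_{y,x}\exp_x^{-1}z\|\le d(x,y)\max_{[x,y]}\|\Hess\rho_z\|.
\end{equation}
If the sectional curvature is at least $-b^2$, then
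$\|\Hess\rho_z(x)\|\le 1+b\,d(x,z)$.

The Fr\'echet, limiting and convex subdifferentials are denoted by
$\partial^F$, $\partial^L$ and $\partial$. A convex function $h:\M\to\R$ is
continuous, and $\partial h=\partial^Fh$ is nonempty, bounded on compact sets,
and has closed graph \cite{Udr}. In particular, a differentiable convex function
is $C^1$. As in \cite{ABLS}, a point $x\in\dom f$ is \emph{critical} if
\[
\big(\partial^Lg_1(x)+\grad g_2(x)\big)\cap\partial h(x)\ne\emptyset .
\]

Let $\B$ be the open unit ball of $T_o\M\cong\R^n$, with Euclidean norm
$|\cdot|$. The diffeomorphism
\begin{equation}\label{chart}
\iota:\M\to\B,\qquad \iota(x)=\frac{\exp_o^{-1}x}{\sqrt{1+d^2(o,x)}},
\end{equation}
extends to a homeomorphism from the visual compactification $\Mb$ onto the
closed ball. The isometry group acts continuously on $\Mb$. If a sequence tends
to a point of $\Mb\setminus\M$, then so does any sequence at bounded distance
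from it, with the same limit; see \cite[Chapter~II.8]{BH}.

We identify $x$ with $\iota(x)$, so that $x-y$ and $|x|$ make sense. For
$u\in T_x\M$, let $u^\flat\in\R^n$ be the coordinates of the associated
covector: $u^\flat\cdot d\iota_x(v)=\langle u,v\rangle$ for all $v\in T_x\M$.
Then $u$ is a Fr\'echet subgradient on $\M$ if and only if $u^\flat$ is one in
the Euclidean sense. Since $\|d\iota_x\|\le(1+d^2(o,x))^{-1/2}$,
\begin{equation}\label{flat}
|x-y|\le d(x,y),\qquad \|u\|\le\frac{|u^\flat|}{\sqrt{1+d^2(o,x)}}.
\end{equation}

\begin{definition}
The data of \eqref{prob} are \emph{definable} if $g_1\circ\exp_o$,
$g_2\circ\exp_o$ and $h\circ\exp_o$ are definable in one o-minimal expansion of
the real field.
\end{definition}

Definable data are also definable in the chart \eqref{chart}. The metric itself
is not assumed to be definable. By \cite{Spe}, we may suppose that the structure
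contains the real exponential function. We use three standard facts
\cite{vdD}:
\begin{itemize}
\item[(a)] a definable subset of $\R$ contains, or is disjoint from, some
interval $(0,\nu)$;
\item[(b)] a definable function on $(0,1)$ is $C^1$ and monotone on some
$(0,\nu)$;
\item[(c)] a definable family of nonempty sets has a definable selection.
\end{itemize}

The following lemma is the descent estimate of \cite[Proposition~3.2]{ABLS},
with one more term retained.

\begin{lemma}\label{step}
Let $x\in\dom g_1$, $w\in\partial h(x)$, $\lambda>0$ and $\zeta\in C^1(\M)$.
Let $z=\exp_x\big((w-\grad\zeta(x))/\lambda\big)$, and let $y$ minimize
$g_1+\lambda\rho_z$. Then $\lambda\exp_y^{-1}z\in\partial^Fg_1(y)$. If
$\grad\zeta$ is $L$-Lipschitz on $[x,y]$, then
\[
(g_1+\zeta-h)(x)-(g_1+\zeta-h)(y)\ge\frac{\lambda-L}{2}d^2(x,y)+\beta,
\]
where $\beta:=h(y)-h(x)-\langle w,\exp_x^{-1}y\rangle\ge0$.
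\end{lemma}

\begin{proof}
The inclusion is the optimality condition at $y$. Minimality and \eqref{tri}
give
\[
g_1(y)-g_1(x)\le\lambda\big(\rho_z(x)-\rho_z(y)\big)
\le\langle w-\grad\zeta(x),\exp_x^{-1}y\rangle-\frac\lambda2d^2(x,y).
\]
Add $\zeta(y)-\zeta(x)\le\langle\grad\zeta(x),\exp_x^{-1}y\rangle
+\frac L2d^2(x,y)$ and use the definition of $\beta$.
\end{proof}

\section{The Tethered Riemannian Proximal Point Method}\label{sec:method}

From now on, $g_1:\M\to\R\cup\{+\infty\}$ is proper and lower semicontinuous,
$g_2:\M\to\R$ has a locally Lipschitz gradient, and $h:\M\to\R$ is convex. We
put $g:=g_1+g_2$. We keep the two assumptions of \cite{ABLS}, the first in an
equivalent form.
\begin{itemize}
\item[(A1)] $g_1\ge-C(1+d(o,\cdot))$ for some $C>0$.
\item[(A2)] $f\ge\flow$ for some $\flow\in\R$.
\end{itemize}
By (A1), the function $g_1+\lambda\rho_z$ has a minimizer for all $\lambda>0$
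and $z\in\M$.

A proximal step provides subgradients of $g$ and $h$ at two different points.
For $u\in\partial^Fg(x)$ and $w\in\partial h(y)$, we therefore define the
residual
\begin{equation}\label{sigma}
\sigma(x,u;y,w):=|u^\flat-w^\flat|+(1+|w^\flat|^2)\,|x-y|+|D|^{1/2},
\quad D:=h(x)-h(y)-w^\flat\cdot(x-y).
\end{equation}
If it vanishes, then $x=y$ is critical. The method ties the iterate to an
\emph{anchor} $a\in\B$ by the potential
\[
U(x,a):=\frac{|x-a|^2}{2(1-|a|)}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm T-RPPM}
\smallskip\hrule
\begin{itemize}
\item[] \textbf{Step 0.} Choose $x^0\in\dom f$ and $\underline\lambda>0$. Set
$a^0:=x^0$, $\epsilon_0:=0$ and $k:=0$.

\item[] \textbf{Step 1.} Take $v^k:=\grad g_2(x^k)$, $w^k\in\partial h(x^k)$ and
$q^k:=\grad U(\cdot,a^k)(x^k)$.

\item[] \textbf{Step 2.} For
$\lambda_k=\underline\lambda,2\underline\lambda,4\underline\lambda,\dots$,
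compute
\begin{gather*}
z^k:=\exp_{x^k}\Big(\frac{w^k-v^k-q^k}{\lambda_k}\Big),\qquad
x^{k+1}\in\argmin_{x\in\M}\Big\{g_1(x)+\frac{\lambda_k}2d^2(x,z^k)\Big\},\\
u^k:=\lambda_k\exp_{x^{k+1}}^{-1}z^k+\grad g_2(x^{k+1}),\qquad
d_k:=d(x^{k+1},x^k),\qquad\Gamma_k:=\Gamma_{x^{k+1},x^k},
\end{gather*}
until both of the following tests hold:
\begin{gather}
f(x^{k+1})+U(x^{k+1},a^k)\le f(x^k)+U(x^k,a^k)-\frac{\lambda_k}4d_k^2,
\label{T1}\\
\|u^k-\Gamma_k(w^k-q^k)\|\le2\lambda_kd_k.\label{T2}
\end{gather}

\item[] \textbf{Step 3.} Set $\epsilon_{k+1}:=\frac12\min\{1,\sigma_k\}$, where
\[
\sigma_k:=\begin{cases}
\sigma\big(x^{k+1},u^k;x^{k+1},\grad h(x^{k+1})\big)
 &\text{if $h$ is differentiable on $\M$},\\
\sigma(x^{k+1},u^k;x^k,w^k)&\text{otherwise.}
\end{cases}
\]

\item[] \textbf{Step 4.} Let $a^{k+1}$ be the first point $a$ of the Euclidean
segment from $a^k$ to $x^{k+1}$ such that
$|x^{k+1}-a|\le\epsilon_{k+1}(1-|a|)$. Increase $k$ by one and go to Step~1.
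\end{itemize}
\hrule\medskip

The subproblem is that of \cite{ABLS}; the tether only moves its center $z^k$.
By Lemma~\ref{step}, $u^k\in\partial^Fg(x^{k+1})$. Step~4 guarantees
$|x^k-a^k|\le\epsilon_k(1-|a^k|)$, and so
\begin{equation}\label{leash}
|(q^k)^\flat|=\frac{|x^k-a^k|}{1-|a^k|}\le\epsilon_k\le\frac12,\qquad
\frac23(1-|x^k|)\le1-|a^k|\le2(1-|x^k|).
\end{equation}
All methods in this paper are run without a stopping test. We write
\[
V_k:=f(x^k)+U(x^k,a^k),\qquad s_k:=|a^{k+1}-a^k|,\qquad R_k:=d(o,x^k).
\]

\begin{proposition}\label{well}
The following statements hold for T-RPPM.
\begin{enumerate}
\item[(a)] Step~2 always terminates. For each compact $K\subset\M$, the set
$\{\lambda_k:x^k\in K\}$ is bounded.
\item[(b)] For every $k$,
\begin{equation}\label{energy}
V_k-V_{k+1}\ge\frac{\lambda_k}4d_k^2+\frac18s_k^2+\frac34\epsilon_{k+1}s_k.
\end{equation}
\end{enumerate}
\end{proposition}

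\begin{proof}
We first prove (b) for any completed iteration. If $s_k=0$, it is \eqref{T1}.
Otherwise, put $\epsilon=\epsilon_{k+1}$, $t=1-|a^k|$, $t'=1-|a^{k+1}|$ and
$\ell=|x^{k+1}-a^k|$. The inequality of Step~4 is then an equality at
$a^{k+1}$, so $\ell=s_k+\epsilon t'$. Thus
\[
U(x^{k+1},a^k)-U(x^{k+1},a^{k+1})=\frac{\ell^2}{2t}-\frac{\epsilon^2t'}2
=\frac{(\ell-\epsilon t)^2}{2t}+\epsilon s_k+\frac{\epsilon^2}2(t'-t).
\]
Since $|t'-t|\le s_k$, $\epsilon\le\frac12$ and $t\le1$, the right-hand side is
at least $\frac18s_k^2+\frac34\epsilon s_k$. Together with \eqref{T1}, this
proves \eqref{energy}.

For (a), it suffices to find $\Lambda$, depending on $K$ but not on $k$, such
that both tests hold whenever $x^k\in K$ and the trial value is
$\lambda\ge\Lambda$. Let $z$, $y$ and $u$ be the trial values of $z^k$,
$x^{k+1}$ and $u^k$. By (b) for the earlier iterations,
$f(x^k)\le V_k\le f(x^0)$. Hence $g_1(x^k)$ is bounded from above for
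$x^k\in K$. The vector $p=w^k-v^k-q^k$ is bounded too. Minimality and (A1) give
\[
\frac\lambda2d^2(y,z)\le g_1(x^k)-g_1(y)+\frac{\|p\|^2}{2\lambda}
\le C(1+d(y,z)).
\]
So $d(y,z)$ and $d(x^k,z)$ tend to zero as $\lambda\to\infty$, uniformly in
$k$. For large $\lambda$, the segment $[x^k,y]$ thus lies within distance one of
$K$, and $\|\Hess\rho_z\|\le\frac32$ on it.

By \eqref{leash}, $1-|a^k|$ is bounded away from zero. Hence the gradients of
$g_2$ and of $\zeta=g_2+U(\cdot,a^k)$ are $L$-Lipschitz on $[x^k,y]$, with $L$
independent of $k$. If also $\lambda\ge2L$, then Lemma~\ref{step} gives
\eqref{T1}. Moreover,
\begin{equation}\label{ident}
u-\Gamma_{y,x^k}(w^k-q^k)
=\lambda\big(\exp_y^{-1}z-\Gamma_{y,x^k}\exp_{x^k}^{-1}z\big)
+\grad g_2(y)-\Gamma_{y,x^k}v^k .
\end{equation}
By \eqref{hess}, this vector has norm at most
$(\frac32\lambda+L)d(x^k,y)$, which gives \eqref{T2}.
\end{proof}

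By (A2) and \eqref{energy}, the sequence $V_k$ decreases to a limit $c\in\R$,
and
\begin{equation}\label{sum}
\sum_{k\ge0}\lambda_kd_k^2\le4\big(f(x^0)-\flow\big).
\end{equation}
In particular $d_k\to0$. At most
$4(f(x^0)-\flow)/(\underline\lambda\varepsilon^2)$ iterations satisfy
$d_k>\varepsilon$, which is the bound of \cite[Theorem~4.3]{ABLS}. We show next
that the effect of the tether vanishes in the limit.

\begin{proposition}\label{slack}
For each compact $K\subset\M$, we have $\epsilon_k\to0$ as $k\to\infty$ with
$x^k\in K$. Along the whole sequence, $|x^k-a^k|\to0$ and $f(x^k)\to c$.
\end{proposition}

\begin{proof}
Let $K'$ be the closed $1$-neighborhood of $K$, and let $k\to\infty$ with
$x^k\in K'$. Then $\lambda_k$, $w^k$ and $q^k$ are bounded and $d_k\to0$. So
\eqref{T2} gives $|(u^k)^\flat-(w^k)^\flat+(q^k)^\flat|\to0$. The last two terms
of \eqref{sigma} tend to zero, because $h$ is uniformly continuous on compact
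sets. If $h$ is differentiable, then also
$|\grad h(x^{k+1})^\flat-(w^k)^\flat|\to0$. In both cases \eqref{leash} yields
\[
\sigma_k\le\epsilon_k+o(1),\qquad\text{hence}\qquad
\epsilon_{k+1}\le\tfrac12\epsilon_k+o(1).
\]
Fix $m$. If $x^k\in K$ and $k$ is large, then $x^{k-m},\dots,x^k\in K'$, and so
$\epsilon_k\le2^{-m}+o(1)$. This proves the first assertion.

By \eqref{leash}, $|x^k-a^k|\le2\epsilon_k(1-|x^k|)$. Given $\delta>0$, this
bound is at most $\delta$ outside the compact set $\{|x|\le1-\delta\}$, and it
tends to zero along the iterates in that set. Hence $|x^k-a^k|\to0$. Finally,
$0\le V_k-f(x^k)\le\frac14|x^k-a^k|$.
\end{proof}

\begin{theorem}\label{cluster}
Let $\{x^k\}$ be generated by T-RPPM.
\begin{enumerate}
\item[(a)] Each cluster point $x^*\in\M$ is critical and satisfies $f(x^*)=c$.
\item[(b)] If there is no cluster point in $\M$, then
$\liminf_k\|u^k-\Gamma_kw^k\|=0$.
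\end{enumerate}
\end{theorem}

\begin{proof}
(a) We argue as in \cite[Theorem~3.4]{ABLS}. Pass to a subsequence along which
$x^k\to x^*$ and $w^k\to w^*\in\partial h(x^*)$. Along it, $x^{k+1}\to x^*$,
$q^k\to0$, and $\lambda_k$ and $z^k$ are bounded. By \eqref{T2},
$u^k\to w^*$. Lower semicontinuity gives $f(x^*)\le c<\infty$. Together with
\[
g_1(x^{k+1})\le g_1(x^*)
+\lambda_k\big(\rho_{z^k}(x^*)-\rho_{z^k}(x^{k+1})\big),
\]
it also gives $g_1(x^{k+1})\to g_1(x^*)$. Hence $f(x^*)=c$ and
$w^*-\grad g_2(x^*)\in\partial^Lg_1(x^*)$.

(b) Here $R_k\to\infty$. Since $\log R_{k+1}-\log R_k\le d_k/R_k$ for large
$k$, the series $\sum d_k/R_k$ diverges. Comparing with \eqref{sum}, we get
$\liminf_kR_k\lambda_kd_k=0$. By \eqref{T2},
\begin{equation}\label{far}
\liminf_{k\to\infty}R_k\|u^k-\Gamma_k(w^k-q^k)\|=0 .
\end{equation}
It remains to note that $\|q^k\|\le1/R_k$, by \eqref{flat} and \eqref{leash}.
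\end{proof}

\section{Under the Kurdyka--\L ojasiewicz Property}\label{sec:kl}

Call a function $\varphi$ on $(0,\nu)$ \emph{admissible} if it is positive,
nonincreasing and integrable. The derivative of a desingularizing function is
admissible. So the KL property of \cite[Definition~5.1]{ABLS} implies the
following one, which is all we use.

\begin{definition}
The function $f$ has the \emph{KL property} at $x^*\in\dom f$ if there is an
admissible $\varphi$ on some $(0,\nu)$ such that
$\varphi(f(x)-f(x^*))\|u\|\ge1$ for all $x$ near $x^*$ with
$0<f(x)-f(x^*)<\nu$ and all $u\in\partial^Ff(x)$.
\end{definition}

For definable data we need an inequality that holds up to the boundary and
allows two base points. Its proof combines Kurdyka's curve argument on bounded
domains \cite{Kur} with the linearization of $h$ that underlies the auxiliary
functions of \cite{BB,LPT}.

\begin{lemma}\label{twopoint}
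Identify $\M$ with $\B$ by any diffeomorphism in which $g$ and $h$ are
definable, and define $\sigma$ by \eqref{sigma} in this chart. For each
$c\in\R$ there is an admissible $\varphi$ on some $(0,\nu)$ such that
\[
\varphi(f(x)-c)\,\sigma(x,u;y,w)\ge1
\]
for all $x,y\in\M$, $u\in\partial^Fg(x)$ and $w\in\partial h(y)$ with
$0<f(x)-c<\nu$.
\end{lemma}

\begin{proof}
Write $\eta=u^\flat$ and $\xi=w^\flat$. These are Euclidean Fr\'echet
subgradients, so the tuples $(x,\eta,y,\xi)$ form a definable set, on which
$\sigma$ is definable. Let $m(t)$ be the infimum of $\sigma$ over the tuples
with $f(x)=c+t$. If there are no such tuples for all small $t>0$, there is
nothing to prove. Otherwise they exist for all small $t>0$, and we can select a
definable curve $t\mapsto(x,\eta,y,\xi)(t)$ with
\[
f(x(t))=c+t,\qquad\sigma(t)\le m(t)+t .
\]
On a small interval $(0,\nu)$, all its coordinates are $C^1$ and monotone, and
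so are $g(x(t))$, $h(y(t))$ and $D(t)$. We claim that $1/\sigma(t)$ is
integrable near $0$.

The Fr\'echet inequality, applied along the curve on both sides of $t$, gives
$(g\circ x)'=\eta\cdot x'$ and $(h\circ y)'=\xi\cdot y'$. Differentiating the
identity $c+t+D=g(x)-h(y)-\xi\cdot(x-y)$, we obtain
\[
1+D'=(\eta-\xi)\cdot x'-\xi'\cdot(x-y)\le\sigma(t)J(t),\qquad
J:=\sum_{i=1}^n\Big(|x_i'|+\frac{|\xi_i'|}{1+\xi_i^2}\Big).
\]
By monotonicity of the coordinates, $\int_0^\nu J\le n(2+\pi)$. After shrinking
$\nu$, one of two cases holds on all of $(0,\nu)$. If $D'\ge-\frac12$, then
$1/\sigma\le2J$. If $D'<-\frac12$, then $|D(t)|\ge t/2$ for small $t$: this
follows by integration when $D(0^+)=0$, and is clear when $D(0^+)\ne0$. In that
case $1/\sigma\le\sqrt{2/t}$. The claim follows.

Thus $1/(m(t)+t)$ is integrable near $0$, and $m(t)\le t$ cannot hold on an
interval $(0,\nu)$. Therefore $m(t)>t$ for all small $t$, and
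$1/m(t)\le2/(m(t)+t)$ is integrable. The function $1/m$ is monotone near $0$.
If it is nonincreasing, take $\varphi=1/m$. Otherwise it is bounded near $0$,
and a constant $\varphi$ will do.
\end{proof}

The next lemma is a form of the usual KL telescoping argument.

\begin{lemma}\label{tele}
Let $\varphi$ be admissible on $(0,\nu)$, let $C>0$, and set
$\Psi(r):=4\sqrt{Cr}+C\int_0^r\varphi(t/2)\,dt$. Suppose that
$0\le r'\le r<\nu$ and $s^2\le C(r-r')$. If $r'>0$, suppose also that
$s\le C\varphi(r')(r-r')$. Then $s\le\Psi(r)-\Psi(r')$.
\end{lemma}

\begin{proof}
If $r'\le r/2$, then $s\le\sqrt{Cr}\le4\sqrt C(\sqrt r-\sqrt{r'})$. If
$r'>r/2$, then $\varphi(r')\le\varphi(t/2)$ for $t\in[r',r]$, and so
$s\le C\int_{r'}^r\varphi(t/2)\,dt$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\M$ be any Hadamard manifold, and let $\{x^k\}$ be generated by T-RPPM.
Suppose that one of the following conditions holds:
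\begin{enumerate}
\item[(i)] the data are definable;
\item[(ii)] $h$ is differentiable, and $\{x^k\}$ has a cluster point in $\M$ at
which $f$ has the KL property.
\end{enumerate}
Then the whole sequence converges to a point $x^*\in\Mb$. If $x^*\in\M$, as is
always the case under (ii), then $x^*$ is critical and $f(x^k)\to f(x^*)$.
Otherwise $\liminf_k\|u^k-\Gamma_kw^k\|=0$, where
$u^k\in\partial^Fg(x^{k+1})$ and $w^k\in\partial h(x^k)$.
\end{theorem}

\begin{proof}
In both cases there are a cluster point $x^*\in\Mb$, a number $\delta>0$ and an
admissible $\varphi$ on some $(0,\nu)$ such that
\begin{equation}\label{K}
\varphi\big(f(x^{k+1})-c\big)\sigma_k\ge1\quad\text{whenever}\quad
|x^{k+1}-x^*|<\delta\ \text{ and }\ 0<f(x^{k+1})-c<\nu .
\end{equation}
Under (i), this follows from the compactness of $\Mb$ and
Lemma~\ref{twopoint}. Under (ii), we have $f(x^*)=c$ by Theorem~\ref{cluster}.
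The vector $u^k-\grad h(x^{k+1})$ lies in $\partial^Ff(x^{k+1})$ and has norm at
most $\sigma_k$ by \eqref{flat}, so the KL property gives \eqref{K}.

Put $r_k:=V_k-c$, which decreases to zero, and consider the admissible function
$\tilde\varphi(t):=2+t^{-1/2}+2\varphi(t/2)$. Let $k$ satisfy $r_k<\nu$ and
$|x^{k+1}-x^*|<\delta$. We claim that
\begin{equation}\label{fric}
\epsilon_{k+1}\,\tilde\varphi(r_{k+1})\ge1\qquad\text{if }r_{k+1}>0 .
\end{equation}
This is clear when $\epsilon_{k+1}^2\ge r_{k+1}$. Otherwise,
$U(x^{k+1},a^{k+1})\le\epsilon_{k+1}^2/2<r_{k+1}/2$, and therefore
$r_{k+1}/2<f(x^{k+1})-c\le r_{k+1}$. Then \eqref{K} gives
$\sigma_k\ge1/\varphi(r_{k+1}/2)$, and \eqref{fric} follows from Step~3.

By \eqref{energy}, $s_k^2\le8(r_k-r_{k+1})$. If $r_{k+1}>0$, then
\eqref{energy} and \eqref{fric} also give
$s_k\le\frac43\tilde\varphi(r_{k+1})(r_k-r_{k+1})$. Let $\Psi$ be the function
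of Lemma~\ref{tele} for $\tilde\varphi$ and $C=8$. For such $k$ we obtain
\begin{equation}\label{anchor}
s_k\le\Psi(r_k)-\Psi(r_{k+1}).
\end{equation}

By Proposition~\ref{slack} and \eqref{flat}, the point $x^*$ is a cluster point
of $\{a^k\}$, and $|x^{k+1}-a^k|\to0$. Choose $p$ such that
\[
r_p<\nu,\qquad|a^p-x^*|+\Psi(r_p)<\frac\delta2,\qquad
|x^{k+1}-a^k|<\frac\delta2\quad\text{for all }k\ge p.
\]
Suppose that $|a^k-x^*|+\Psi(r_k)<\delta/2$ for some $k\ge p$. Then
$|x^{k+1}-x^*|<\delta$, so \eqref{anchor} holds, and it implies
$|a^{k+1}-x^*|+\Psi(r_{k+1})<\delta/2$. By induction, \eqref{anchor} holds for
all $k\ge p$. Hence $\sum s_k<\infty$ and $a^k\to x^*$. By
Proposition~\ref{slack}, $x^k\to x^*$. The remaining assertions follow from
Theorem~\ref{cluster}.
\end{proof}

Friction could in principle force convergence by spoiling the optimization. The
next result rules this out in two basic situations.

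\begin{proposition}
Let $\{x^k\}$ be generated by T-RPPM.
\begin{enumerate}
\item[(a)] Suppose that $\{x^k\}$ is bounded. If $h$ is differentiable, suppose
also that $\grad h$ is locally Lipschitz. Then $\sum\sigma_k^2<\infty$, so
$\sigma_k>\varepsilon$ for only $\mathcal O(\varepsilon^{-2})$ indices $k$.
\item[(b)] If the curvature is bounded from below, $h=0$ and $f$ is convex, then
$f(x^k)\to\inf f$, whether or not the infimum is attained.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\Delta_k=V_k-V_{k+1}$. The $\lambda_k$ are bounded and
$d_k^2\le C\Delta_k$. Lemma~\ref{step}, with $\zeta=g_2+U(\cdot,a^k)$, bounds
its term $\beta$ by $\Delta_k+Cd_k^2$. The term $D$ in $\sigma_k$ satisfies
$|D|\le\beta+Cd_k^2$. With \eqref{T2} and \eqref{leash}, this gives
$\sigma_k\le\epsilon_k+C\sqrt{\Delta_k}$. Hence
$\sigma_k^2\le\frac12\sigma_{k-1}^2+C\Delta_k$, and we sum over $k$.

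(b) A cluster point in $\M$ is a minimizer with value $c$, by
Theorem~\ref{cluster}. Suppose there is none, and fix $y\in\dom f$. By
\eqref{chart} and \eqref{leash},
$|\langle q^k,\exp_{x^k}^{-1}o\rangle|\le R_k(1+R_k^2)^{-3/2}\to0$. By
\eqref{hess},
\[
\|\exp_{x^{k+1}}^{-1}y-\Gamma_k\exp_{x^k}^{-1}o\|\le d(o,y)+CR_kd_k=o(R_k).
\]
Since $\|q^k\|\le1/R_k$, it follows that
$\langle\Gamma_kq^k,\exp_{x^{k+1}}^{-1}y\rangle\to0$. Then \eqref{far} shows
that $\langle u^k,\exp_{x^{k+1}}^{-1}y\rangle\to0$ along a subsequence. The
subgradient inequality gives $f(y)\ge c$.
\end{proof}

\section{R-PPM and Adap-RPPM on Symmetric Spaces}\label{sec:sym}

We turn to the two methods of \cite{ABLS}. As in that paper, $\grad g_2$ is now
globally $L$-Lipschitz. Both methods perform the steps
\begin{equation}\label{rppm}
z^k=\exp_{x^k}\Big(\frac{w^k-v^k}{\lambda_k}\Big),\qquad
x^{k+1}\in\argmin\,(g_1+\lambda_k\rho_{z^k}),
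\end{equation}
with $v^k=\grad g_2(x^k)$ and $w^k\in\partial h(x^k)$. In R-PPM, $\{\lambda_k\}$
is nondecreasing and bounded, and $\lambda_0>L$. In Adap-RPPM, the current
parameter is doubled until $f$ decreases by at least $\lambda_kd_k^2/4$. By
Lemma~\ref{step}, in both cases there are positive constants
$\lambda_\pm,\delta_0$ with
\begin{equation}\label{rdesc}
\lambda_-\le\lambda_k\le\lambda_+,\qquad
\Delta_k:=f(x^k)-f(x^{k+1})\ge\delta_0d_k^2 .
\end{equation}
We define $u^k$, $d_k$ and $\Gamma_k$ by the formulas in Step~2.

\subsection{Real Hyperbolic Spaces}

Let $\mathbb H^n$, $n\ge2$, be real hyperbolic space, scaled to have curvature
$-1$. We begin with a standard holonomy observation.

\begin{lemma}\label{holo}
Every Lipschitz vector field on $\mathbb H^n$ is bounded.
\end{lemma}

\begin{proof}
Let $V$ be $L$-Lipschitz. Take an equilateral geodesic triangle with side $1$
and vertex $x$, in a totally geodesic plane tangent to $V(x)$. Parallel
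transport around it rotates $V(x)$ by the area $A\in(0,\pi)$ of the triangle,
which does not depend on $x$. Hence $2\sin(A/2)\|V(x)\|\le3L$.
\end{proof}

\begin{theorem}\label{hyp}
Let $\M=\mathbb H^n$, let the data be definable, and suppose that $h$ is
Lipschitz or has a Lipschitz gradient. Then every sequence generated by R-PPM or
Adap-RPPM has finite Euclidean length in the Poincar\'e ball, and so converges
in $\Mb$. Moreover, $\sum_k\|u^k-\Gamma_kw^k\|^2<\infty$, and the limit is
critical if it lies in $\M$.
\end{theorem}

\begin{proof}
In this proof we replace \eqref{chart} by the Poincar\'e chart, which sends
$\exp_o(re)$ to $\tanh(r/2)e$ for unit vectors $e$. The data remain definable,
and the closed ball is again $\Mb$. The metric is $|dx|/\varrho(x)$, where
$\varrho(x)=(1-|x|^2)/2$. So $|u^\flat|=\|u\|/\varrho(x)$ for $u\in T_x\M$.

By Lemma~\ref{holo} and the hypothesis on $h$, the vectors $v^k$ and $w^k$ are
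bounded, and hence so is $d(x^k,z^k)$. By (A2) and \eqref{rdesc}, the values
$f(x^k)$ decrease to some $c$, and $\sum d_k^2<\infty$. Identity \eqref{ident}
with $q^k=0$, together with \eqref{hess}, gives
\begin{equation}\label{rel}
\|u^k-\Gamma_kw^k\|\le Cd_k .
\end{equation}
This proves the square summability.

Let $k$ be so large that $d_k\le1$. Put $\varrho_k=\varrho(x^k)$ and
$\ell_k=|x^{k+1}-x^k|$, and let $\gamma:[0,1]\to\B$ be the geodesic from $x^k$
to $x^{k+1}$. The Euclidean gradient of $\varrho$ has norm at most one. Hence
$\log\varrho$ is $1$-Lipschitz for $d$, so $\varrho$ is comparable to
$\varrho_k$ along $\gamma$, and the Christoffel symbols there are bounded by
$C/\varrho_k$. Thus $|\dot\gamma|\le C\varrho_kd_k$, and the equations of
geodesics and of parallel transport give
\begin{equation}\label{conf}
\ell_k\le C\varrho_kd_k,\quad
|x^{k+1}-x^k-\dot\gamma(0)|\le C\varrho_kd_k^2,\quad
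|(\Gamma_kw^k)^\flat-(w^k)^\flat|\le Cd_k/\varrho_k .
\end{equation}
Let $\sigma_k:=\sigma(x^{k+1},u^k;x^k,w^k)$, and let $D_k$ be its term $D$.
From \eqref{rel}, \eqref{conf} and $|(w^k)^\flat|\le C/\varrho_k$, we get
\[
|(u^k)^\flat-(w^k)^\flat|\,\ell_k\le Cd_k^2,\qquad
(1+|(w^k)^\flat|^2)\,\ell_k^2\le Cd_k^2 .
\]
The term $\beta$ of Lemma~\ref{step} satisfies
$0\le\beta\le\Delta_k+\frac L2d_k^2$, and $|D_k-\beta|\le Cd_k^2$ by
\eqref{conf}. Since $|D_k|^{1/2}\ell_k\le|D_k|+\ell_k^2$, inequality
\eqref{rdesc} now yields
\[
\sigma_k\ell_k\le C\Delta_k,\qquad\ell_k^2\le C\Delta_k .
\]
Put $r_k=f(x^k)-c$. For large $k$ with $r_{k+1}>0$, Lemma~\ref{twopoint} gives
$\ell_k\le C\varphi(r_{k+1})\Delta_k$. By Lemma~\ref{tele},
$\ell_k\le\Psi(r_k)-\Psi(r_{k+1})$ for all large $k$. Hence
$\sum\ell_k<\infty$. A limit in $\M$ is critical by the proof of
Theorem~\ref{cluster}(a), with \eqref{rel} in place of \eqref{T2}.
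\end{proof}

\subsection{The Other Irreducible Symmetric Spaces}

\begin{theorem}\label{spiral}
Let $\M$ be an irreducible symmetric space of noncompact type that is not a real
hyperbolic space. There is a definable, proper, lower semicontinuous function
$g_1\ge0$ with the following property. For $g_2=h=0$, every sequence generated
by R-PPM or Adap-RPPM, from any $x^0\in\dom g_1$, accumulates at every point of
a circle in $\Mb\setminus\M$.
\end{theorem}

\begin{proof}
We construct a rotation invariant surface on which the curves orthogonal to the
orbits turn infinitely often. We then show that the iterates turn in the same
way.

\emph{Step 1: algebraic data.}
We use the standard structure theory in \cite{Hel} and
\cite[Chapter~VI]{Kna}. The identity component $G$ of the isometry group has a
simple Lie algebra $\fg$. We identify $G$ with the closed subgroup $\Ad(G)$ of
$GL(\fg)$. Let $\theta$ be the Cartan involution at $o$, with decomposition
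$\fg=\mathfrak k\oplus\mathfrak p$. Equip $\fg$ with the positive multiple of
$-\tr(\ad A\,\ad\theta A')$ that induces the metric on
$\mathfrak p\cong T_o\M$. Then $(\ad A)^T=-\ad\theta A$.

The restricted root system is irreducible, and it consists of a single pair of
opposite roots only for real hyperbolic spaces. Let $\mu$ be a longest root and
$H\in\mathfrak p$ its coroot. Then $\mu(H)=2$, and $\alpha(H)\in\{0,\pm1\}$ for
the roots $\alpha\ne\pm\mu$. By irreducibility, some root $\alpha$ has
$\alpha(H)=1$. The eigenspaces $\fg_j$ of $\ad H$, $-2\le j\le2$, are mutually
orthogonal and satisfy $[\fg_i,\fg_j]\subset\fg_{i+j}$ and
$\theta\fg_j=\fg_{-j}$.

Choose nonzero root vectors $X\in\fg_1$ for $\alpha$ and $Z\in\fg_2$ for $\mu$.
Set
\[
Y:=[Z,\theta X]\in\fg_1,\qquad W:=X+\theta X\in\mathfrak k .
\]
The bracket $[\theta Z,Z]$ is a nonzero multiple of $H$, and $X,\theta X$
generate a copy of $\mathfrak{sl}_2(\R)$ \cite[Proposition~6.52]{Kna}. By the
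latter fact, we can scale $X$ so that $e^{2\pi W}=I$ in $G$. Since
$[\theta Z,\theta X]=0$, we have
$[\theta Z,Y]=[[\theta Z,Z],\theta X]\ne0$. So $Y\ne0$, and
\begin{equation}\label{twist}
\langle[X,Y],Z\rangle=-\langle Y,[\theta X,Z]\rangle=|Y|^2>0 .
\end{equation}

\emph{Step 2: the surface.}
For $\phi\in\R$ and $t\ge1$, define
\[
\gamma(t):=e^{-(\log t)H}e^{tZ}e^{Y}\in G,\qquad
S(\phi,t):=e^{\phi W}\gamma(t)\cdot o .
\]
The matrix entries of $\gamma(t)^{\pm1}$ are Laurent polynomials in $t$, and
those of $e^{\phi W}$ are trigonometric polynomials in $\phi$. Using
$\fg_3=0$, we compute
\begin{align*}
\gamma^{-1}\gamma'&=-t^{-1}(H+Y+2tZ)+Z=-Z+O(1/t),\\
\Ad(\gamma^{-1})W&=\Ad(e^{-Y})\big(tX+t^{-1}\theta X-Y\big)=t(X+[X,Y])+O(1).
\end{align*}
Translated back to $o$, the vectors $\partial_tS$ and $\partial_\phi S$ are the
projections of these two elements onto $\mathfrak p$. On $\fg_1\oplus\fg_2$,
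this projection halves inner products. Hence $\|\partial_tS\|\le C$ and, by
\eqref{twist},
\begin{equation}\label{EF}
\begin{aligned}
E(t)&:=\|\partial_\phi S\|^2=\tfrac12\big(|X|^2+|[X,Y]|^2\big)t^2+O(t),\\
F(t)&:=\langle\partial_\phi S,\partial_tS\rangle=-\tfrac12|Y|^2t+O(1).
\end{aligned}
\end{equation}

Let $\omega\in\Mb\setminus\M$ be the endpoint of the ray $e^{-sH}\cdot o$,
$s\ge0$. We have $\gamma(t)=e^{Z/t}e^{-(\log t)H}e^Y$, where $e^{Z/t}\to I$, and
$e^{-(\log t)H}e^Y\cdot o$ stays at bounded distance from the ray. Therefore
\begin{equation}\label{circle}
S(\phi,t)\to e^{\phi W}\omega\quad\text{as }t\to\infty,
\text{ uniformly in }\phi .
\end{equation}
Since $[W,H]=\theta X-X\ne0$, the orbit $\{e^{\phi W}\omega\}$ is a circle and
not a point.

\emph{Step 3: three estimates.}
We claim that there are $t_*\ge2$, an integer $m\ge1$ and a period $T$ of $S$ in
$\phi$ such that, for $t,t'\ge t_*$,
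\begin{align}
|\log t-\log t'|&\le C\,d\big(S(\phi,t),S(\phi',t')\big),\label{e1}\\
|\phi|&\le t^m\,d\big(S(\phi,t),S(0,t)\big)
 &&\text{if }|\phi|\le T/2,\label{e2}\\
|\partial_\phi Q_t(\phi,\tau)-E(t)\phi-F(t)\tau|&\le|\phi|+|\tau|
 &&\text{if }|\phi|,|\tau|\le t^{-m},\label{e3}
\end{align}
where $Q_t(\phi,\tau):=\frac12d^2(S(\phi,t+\tau),S(0,t))$.

Consider the injective map $P(b\cdot o):=bb^T$, $b\in G$, from $\M$ to the
positive definite operators on $\fg$. Let $x=b\cdot o$ and $y=be^A\cdot o$ with
$A\in\mathfrak p$. Then $d(x,y)=|A|$ and $P(y)=be^{2\ad A}b^T$. It follows that
$\log\tr P$ is Lipschitz on $\M$ and that, in the Frobenius norm,
\begin{equation}\label{Plip}
|P(y)-P(x)|\le C\tr P(x)\,d(x,y)\qquad\text{if }d(x,y)\le1 .
\end{equation}
The function $p(t):=\tr P(S(\phi,t))$ is a Laurent polynomial independent of
$\phi$. It is at least $t^4$, because $\gamma(t)$ is block triangular for the
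grading and has the eigenvalue $t^2$. So $tp'(t)/p(t)\ge1$ for large $t$, which
proves \eqref{e1}.

Conjugation by $e^{\phi W}$ is a $2\pi$-periodic group of orthogonal maps on the
symmetric operators. Splitting it into plane rotations gives
\[
|P(S(\phi,t))-P(S(0,t))|^2=\sum_jA_j(t)\sin^2(n_j\phi/2),
\]
with positive integers $n_j$ and nonnegative Laurent polynomials $A_j$. Discard
the $A_j$ that vanish identically. At least one remains, by \eqref{EF}, and each
remaining one is bounded from below by a power of $t$ for large $t$. Let
$T:=2\pi/\gcd_jn_j$. Then $T$ is a period of $S$, and
$\phi^2\le C\sum_j\sin^2(n_j\phi/2)$ for $|\phi|\le T/2$. With \eqref{Plip},
this proves \eqref{e2} for large $m$ when the distance is at most one. For
larger distances \eqref{e2} is trivial.

Finally, $Q_t(\phi,\tau)=\chi(\gamma(t)^{-1}e^{\phi W}\gamma(t+\tau))$, where
$\chi(b):=\frac12d^2(b\cdot o,o)$ extends smoothly to a neighborhood of $I$ in
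the space of all operators on $\fg$. The argument of $\chi$ equals $I$ at
$(\phi,\tau)=(0,0)$. For $|\tau|\le1$, its derivatives in $(\phi,\tau)$ up to
order three are bounded by a fixed power of $t$. So, for $m$ large enough, the
third derivatives of $Q_t$ are bounded by $t^m$ on $|\phi|,|\tau|\le t^{-m}$. At
the origin, the gradient of $Q_t$ is zero and its Hessian is the first
fundamental form of $S$. By Taylor's formula, the left-hand side of \eqref{e3}
is at most $t^m(\phi^2+\tau^2)\le|\phi|+|\tau|$.

\emph{Step 4: the function.}
Let $\Sigma:=S(\R\times[t_*,\infty))$ and $N:=4m+4$. By \eqref{e1}, the
parameter $t$ is a well-defined continuous function on $\Sigma$, and $\Sigma$ is
closed. Define $g_1:=t^{-N}$ on $\Sigma$ and $g_1:=+\infty$ elsewhere. This
function is lower semicontinuous, and it is semialgebraic as a function of $P$.
For $A\in\mathfrak p$ we have $P(\exp_oA)=e^{2\ad A}$ with $\ad A$ symmetric. By
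the spectral theorem, $g_1\circ\exp_o$ is therefore definable in the o-minimal
structure $\R_{\exp}$.

\emph{Step 5: the iterates.}
Now $z^k=x^k$. Write $x^k=S(\phi_k,t_k)$, choosing the angles so that
$\psi_k:=\phi_{k+1}-\phi_k\in[-T/2,T/2]$. By descent,
$\tau_k:=t_{k+1}-t_k\ge0$. Comparing $x^{k+1}$ with $S(\phi_k,t_k+\tau)$ in the
subproblem gives
\[
t_{k+1}^{-N}\le(t_k+\tau)^{-N}+C\tau^2\qquad\text{for all }\tau>0 .
\]
A finite limit $\bar t$ of $\{t_k\}$ would satisfy
$\bar t^{\,-N}\le(\bar t+\tau)^{-N}+C\tau^2$, which is false for small $\tau$.
So $t_k\to\infty$.

By \eqref{rdesc}, $d_k\le Ct_k^{-2m-2}$. Then \eqref{e1} gives
$\tau_k\le Ct_k^{-2m-1}$, and \eqref{e2} gives
\[
|\psi_k|\le t_k^m(d_k+C\tau_k)\le Ct_k^{-m-1}.
\]
Thus \eqref{e3} applies for large $k$. Since $g_1$ does not depend on $\phi$,
the minimality of $x^{k+1}$ forces
$\partial_\phi Q_{t_k}(\psi_k,\tau_k)=0$. Hence
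$(E(t_k)+O(1))\psi_k=(-F(t_k)+O(1))\tau_k$. By \eqref{EF},
\begin{equation}\label{turn}
\psi_k=(\kappa+o(1))\frac{\tau_k}{t_k},\qquad
\kappa:=\frac{|Y|^2}{|X|^2+|[X,Y]|^2}>0 .
\end{equation}
As $\tau_k/t_k\to0$, summation gives $\phi_k=(\kappa+o(1))\log t_k\to\infty$.
Since $\psi_k\to0$, every angle modulo $2\pi$ is a cluster point of
$\{\phi_k\}$. The conclusion follows from \eqref{circle}.
\end{proof}

Being definable and lower semicontinuous, this $f$ has the KL property at every
point of its domain \cite{BDLS}. The paper \cite{ABLS} also assumes that a
critical point exists. To arrange this, set $g_1=1$ at one point outside
$\Sigma$. That point is critical, and the sequences started on $\Sigma$ do not
change. Thus the example meets every hypothesis of \cite[Theorem~5.2]{ABLS}
except the existence of a cluster point in $\M$. Theorems~\ref{hyp}
and~\ref{spiral} together give the following classification.

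\begin{corollary}
For an irreducible symmetric space $\M$ of noncompact type, the following are
equivalent:
\begin{enumerate}
\item[(a)] every R-PPM sequence converges in $\Mb$, for all definable data that
satisfy (A1) and (A2) and have $\grad g_2$ and $\grad h$ Lipschitz;
\item[(b)] $\M$ is a real hyperbolic space.
\end{enumerate}
The same equivalence holds for Adap-RPPM.
\end{corollary}

\section{Application to Positive Definite Matrices}\label{sec:app}

The experiments of \cite{ABLS} take place on the manifold $\mathbb P^n_{++}$ of
positive definite matrices. We give it the affine invariant metric and take
$o=I$. Then $\exp_o$ is the exponential of symmetric matrices, which is
definable in $\R_{\exp}$. So Theorem~\ref{main}(i) covers all data that satisfy
our standing assumptions and are built from matrix entries by semialgebraic
operations, exponentials and logarithms. Examples are traces, inverses,
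eigenvalues, $\log\det$, and sparsity or semidefinite constraints.

Theorem~\ref{spiral} can be made explicit here. The matrices of determinant one
in $\mathbb P^3_{++}$ form the totally geodesic submanifold $SL_3(\R)/SO(3)$.
With the matrix units $E_{ij}$, take $H=\operatorname{diag}(1,0,-1)$,
$X=E_{12}$ and $Z=E_{13}$, so that $Y=E_{23}$. The surface is
\[
S(\phi,t)=O_\phi
\begin{pmatrix}1+t^{-2}&1&t\\1&2&t\\t&t&t^2\end{pmatrix}O_\phi^T,\qquad
O_\phi=\begin{pmatrix}\cos\phi&\sin\phi&0\\-\sin\phi&\cos\phi&0\\0&0&1
\end{pmatrix}.
\]
On $\Sigma$, the objective is the power $-N/2$ of the last diagonal entry. By
\eqref{turn}, $\phi_k=(\frac12+o(1))\log t_k$, so the iterates rotate forever.
Appending an identity block gives the same behavior in $\mathbb P^n_{++}$ for
every $n\ge3$. On these problems, every T-RPPM sequence converges to a single
point at infinity.

\section{Conclusions}\label{sec:concl}

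For definable data, the cluster point hypothesis of \cite[Theorem~5.2]{ABLS} can
be removed once limits are taken in the visual compactification. With a tether,
this is possible on every Hadamard manifold, for nonsmooth $h$ and locally
Lipschitz $\grad g_2$. Without one, it is possible on real hyperbolic spaces and
on no other irreducible symmetric space of noncompact type.

Some questions are not settled here. We have not classified reducible symmetric
spaces, such as $\mathbb P^2_{++}$ or $\mathbb H^2\times\mathbb H^2$. When
T-RPPM converges to a point at infinity, we prove that $\|u^k-\Gamma_kw^k\|$
tends to zero only along a subsequence, and we give no rate. The method has not
been tested numerically.

\end{document}
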